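# The Price of Fraudulent White Noise: Hiding correlations trades randomness for memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary signal can have all of its correlations up to order $k$ vanish, at every lag, and still be almost perfectly predictable. We ask how much memory its generator needs. For unbiased binary processes with entropy rate at most $\eta$, the answer is $(r+o(1))\log_2(1/\eta)$ bits, where $r=\lfloor k/2\rfloor$, $k\ge2$ is fixed, and $\eta\to0$. First, we prove the lower bound for the excess entropy, so that it covers both classical and quantum generators. Second, we show that an $n$-state hidden Markov model with unbiased binary output and a flat power spectrum has entropy rate at least $1/n$, which is sharp up to a constant factor. Third, as our main result, we construct explicit unifilar models whose correlations vanish exactly up to order $k$ and which have $O_k(\eta^{-r}\log^{2r}(1/\eta))$ states. Linear generators driven by a stored clock need at least order $\eta^{-r-1}$ states. Finally, if correlations of size $\eta^\gamma$ are tolerated, the coefficient $r$ for hidden Markov models becomes $\min(r,2\gamma)$. For $k\ge4$, our bounds on the number of states differ by a polylogarithmic factor.

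## I. Introduction

A signal that passes many correlation tests is usually credited with a random source. Riechers and Crutchfield [1] showed how badly this inference can fail. They called a structured process with a flat power spectrum *fraudulent white noise*, and they explained how a hidden Markov model can move its structure beyond any chosen order of correlation.

Their counterfeits nevertheless consume a great deal of real randomness. The Random–Random–XOR process tosses two coins for every three symbols. Their content-preserving whitening, which hides structure beyond order $k$, tosses at least $k$ coins for every $k+1$ symbols. Can a small machine produce the same statistics while hardly ever tossing a coin?

It cannot, and we determine the rate of exchange. For unbiased binary signals of small entropy rate, each halving of the entropy rate asymptotically costs $\lfloor k/2\rfloor$ bits of memory. The harder part is to show that this much suffices. The obvious generator stretches a short random seed into a long block and counts the steps until the next seed is due. Its counter costs one further bit per halving. We replace the counter by random stopping, and then cancel exactly the errors that random stopping creates.

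Section II reviews earlier work and defines the resources. Section III gives lower bounds, including one that can be read from a power spectrum. Section IV presents the generator. Section V treats correlations that are small but not zero, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Randomness or Memory?

With unlimited memory, white statistics need no entropy production at all. The Rudin–Shapiro sequence diffracts like coin tossing [2]. For every $k$, Flaminio [3] constructed mixing processes of zero entropy in which any $k$ variables are independent. These examples have no finite-state generator.

For a single block of $L$ bits and fixed $k$, the cost in randomness is also known. Duals of BCH codes give $k$-wise independent bits from about $\lfloor k/2\rfloor\log_2L$ random ones [4]. Gavinsky and Pudlák [5] proved the matching bound on the block's entropy; see also Ref. [6]. Approximate independence is cheaper [7], and it can be made exact by mixing in distributions that each fix one parity [8].

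These block results do not charge for knowing the current position. An autonomous generator of an unending signal has to store that information or do without it. To our knowledge, the resulting tradeoff between states and entropy rate has not been determined before.

### A. Orders of whiteness

Let $\dots X_0X_1X_2\dots$ be a stationary process. Its values are $\pm1$, except in Theorem 2. For a finite set $I$ of times, write $X_I=\prod_{t\in I}X_t$. Angle brackets denote expectation, and logarithms are to base two.

**Definition 1.** The process is *white to order $k$* if $\langle X_I\rangle=0$ whenever $1\le|I|\le k$.

Equivalently, any $k$ of the variables are independent fair signs. Order two means zero mean and a flat power spectrum. At order $k$, every polyspectrum with at most $k$ factors agrees with that of a fair coin. We use the same terminology for a random word of fixed length. Throughout, $k\ge2$ and $r=\lfloor k/2\rfloor$.

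### B. Generators and their resources

The *entropy rate* is $h=\lim_L H(X_1\dots X_L)/L$. The differences $H(X_1\dots X_L)-Lh$ are nondecreasing in $L$. Their limit is the *excess entropy* $\mathbf E$, which equals the mutual information between past and future [9]. Thus
$$H(X_1\dots X_L)\le \mathbf E+Lh. \tag{1}$$

A *hidden Markov model* (HMM) is a stationary finite Markov chain whose transitions emit symbols. This includes the state-emitting models of Ref. [1]. Conversely, converting a binary HMM to that form at most doubles its number of states.

Let $S$ be the state between $X_0$ and $X_1$. Past and future are independent given $S$, so an $n$-state HMM has $\mathbf E\le H(S)\le\log n$. Holevo's bound gives $\mathbf E\le\log n$ also for a generator with an $n$-dimensional quantum memory; compare Ref. [10].

For an HMM, conditional independence further gives
$$H(X_1\dots X_L\mid S)\le Lh,\qquad H(X_{1-L}\dots X_0\mid S)\le Lh. \tag{2}$$
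Indeed, $H(X_1\dots X_L\mid S)=H(X_1\dots X_L\mid S,\text{past})\le H(X_1\dots X_L\mid\text{past})=Lh$, and likewise in reverse time.

An HMM is *unifilar* if its state and the emitted symbol determine the next state. Then $h=H(X_1\mid S)$. Merging the equivalent states of an irreducible unifilar HMM gives the $\epsilon$-machine of the process, whose state entropy is the *statistical complexity* $C_\mu$ [11]. For such a model $C_\mu\le\log n$. For any process, $\mathbf E\le C_\mu$.

## III. Necessary Memory

### A. Correlations of any order

Over a window of length about $1/h$, a generator produces only a few new bits. The rest of the entropy that whiteness demands must already be in its memory.

**Theorem 1.** *Suppose that $h\le\eta$, where $0<\eta\le1$, and that $|\langle X_I\rangle|\le\delta$ whenever $1\le|I|\le2r$. Then*
$$\mathbf E\ \ge\ \log\frac1{\eta^r+\delta^2}-r-1 .$$
*In particular, a classical or quantum generator that is white to order $k$ and has $h\le\eta$ needs at least $2^{-r-1}\eta^{-r}$ states or dimensions.*

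**Proof.** Put $L=\lceil r/\eta\rceil$ and $N=\binom Lr\ge(L/r)^r\ge\eta^{-r}$. Let $Y$ be an independent copy of $X$. Define $F=N^{-1}\sum_I X_IY_I$, where $I$ ranges over the $r$-element subsets of $\{1,\dots,L\}$. If the two copies agree on this window, then $F=1$. Hence the probability that they agree is at most
$$\langle F^2\rangle=N^{-2}\sum_{I,J}\langle X_{I\triangle J}\rangle^2\le N^{-1}+\delta^2 .$$
By Jensen's inequality, Shannon entropy is at least minus the logarithm of the collision probability. So
$$H(X_1\dots X_L)\ge-\log(\eta^r+\delta^2). \tag{3}$$
Now use Eq. (1) and $Lh\le r+1$. ∎

For $\delta=0$, Eq. (3) follows from the known block bound [5]. The use of collision probability also appears in Ref. [6].

### B. What a power spectrum implies

At order two there is a sharper bound. It applies to any bounded spectrum and any finite alphabet. We normalize the power spectrum $P(\omega)$ of the centered process so that its average over frequency is the variance.

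**Theorem 2.** *Let an $n$-state HMM emit values in a finite subset of $\mathbb C$ of diameter $\Delta$, with variance $\sigma^2>0$. Suppose that the centered output has no spectral $\delta$-functions and that $P(\omega)\le P_{\max}$ for all $\omega$. Then*
$$h\ \ge\ \frac{4\sigma^4}{\Delta^2P_{\max}\,n}.$$

**Proof.** See App. A.

For example, Ref. [1] describes close-packed crystals by layer form factors that are, after normalization, cube roots of unity. If there are no Bragg reflections, then $\sigma^2=1$ and $\Delta^2=3$. An $n$-state stacking rule must then produce at least $4/(3nP_{\max})$ bits of disorder per layer.

**Corollary 1.** *A binary $n$-state HMM that is white to order two has $h\ge1/n$. For $k\in\{2,3\}$ and $0<\eta\le1$, the least number of states of an HMM that is white to order $k$ with $h\le\eta$ lies between $1/\eta$ and $8/\eta$.*

**Proof.** For the lower bound, take $\sigma^2=P_{\max}=1$ and $\Delta=2$ in Theorem 2.

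For the upper bound, let $L$ be the least power of two with $L\ge1/\eta$. Golay [12] constructed words $a,b\in\{\pm1\}^L$ whose aperiodic autocorrelations sum to zero at every nonzero lag. Emit $\pm a,\pm b,\pm a,\pm b,\dots$ with independent fair signs and a uniform time origin. This takes $4L-2$ states and has $h=1/L$. Correlations of odd order vanish by sign symmetry. The correlation at a nonzero lag is the sum of the two autocorrelations divided by $2L$, which is zero. ∎

### C. The cost of a clock

At higher orders it is natural to try error-correcting codes. Used in the standard way, they miss the bound of Theorem 1 by a full power of $\eta$.

**Proposition 1.** *Suppose that the state of an $n$-state HMM determines a phase $\Phi\in\mathbb Z_T$ that advances by one at each step. Suppose that $h\le\eta$, where $0<\eta\le1$, and that the output is white to order $k$ conditionally on each value of $\Phi$. Then $n\ge2^{-r-1}T\eta^{-r}$.*

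**Proof.** The derivation of Eq. (3) does not use stationarity, so it applies conditionally on $\Phi$. The phase is uniform. With $L=\lceil r/\eta\rceil$, Eq. (2) gives
$$r\log(1/\eta)\le H(X_1\dots X_L\mid\Phi)\le H(S\mid\Phi)+Lh\le\log(n/T)+r+1. \qquad∎$$

Consider a generator that stores such a clock, draws fair bits at fixed phases, and outputs $\mathbb F_2$-linear functions of those bits. Reseeded linear block codes and convolutional codes have this form. Each correlation conditional on the phase is $0$ or $1$, so whiteness forces conditional whiteness. If bits are drawn at a positive rate of at most $\eta$, then $T\ge1/\eta$. Such a generator therefore needs at least $2^{-r-1}\eta^{-r-1}$ states.

## IV. Sufficient Memory

The extra power of $1/\eta$ can be removed at every order, with no loss of exactness.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every $k\ge2$ and $0<\eta\le1/4$, there is an irreducible, aperiodic, unifilar binary HMM that is white to order $k$, has $h\le\eta$, and has at most*
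$$k^{ck}\left(\frac{\log^2(1/\eta)}{\eta}\right)^{r}$$
*states.*

**Proof.** The construction occupies the rest of this section. Appendix B bounds its entropy rate and number of states.

Together, Theorems 1 and 3 give the rate of exchange.

**Corollary 2.** *Let $k\ge2$ and $0<\eta\le1/4$. Consider the binary processes that are white to order $k$ with $h\le\eta$. Measure memory by $\mathbf E$, by $C_\mu$, by the logarithm of the number of HMM states, or by the logarithm of the quantum memory dimension. In each case the infimum of the memory lies between*
$$r\log\tfrac1\eta-r-1\qquad\text{and}\qquad r\log\tfrac1\eta+2r\log\log\tfrac1\eta+ck\log k .$$
*It is therefore $(1+o(1))\,r\log(1/\eta)$ as $\eta\to0$, provided that $\log k=o(\log(1/\eta))$.*

Replacing an even $k$ by $k+1$ does not change $r$, so assume from now on that $k=2r+1$. We work with bits $x_t\in\mathbb F_2$ and set $X_t=(-1)^{x_t}$.

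### A. A register with known errors

Fix an integer $m\ge2$, to be chosen in App. B. Put $p=2^m-1$ and $d=rm+1$. Let $\alpha$ be a primitive element of $\mathbb F_{2^m}$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. Let $\mathcal C$ be the vector space of sequences
$$c_t=a_0+\sum_{i=1}^r\operatorname{Tr}\bigl(a_i\alpha^{(2i-1)t}\bigr),\qquad t\ge1,$$
with $a_0\in\mathbb F_2$ and $a_1,\dots,a_r\in\mathbb F_{2^m}$. This is the standard dual BCH construction [4], continued beyond its period $p$.

Call a set $I$ of positive integers *aliased* if $1\le|I|\le k$ and each residue class modulo $p$ contains an even number of its elements. An aliased set has at most $2r$ elements, and two of them are at least $p$ apart.

**Lemma 1.** *All sequences in $\mathcal C$ obey one linear recurrence that determines each symbol from the preceding $d$. For a uniform element of $\mathcal C$ and $1\le|I|\le k$, the correlation $\langle X_I\rangle$ is $1$ if $I$ is aliased and $0$ otherwise.*

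**Proof.** Shifting time acts linearly on the $d$-dimensional space of seeds $(a_0,\dots,a_r)$. The Cayley–Hamilton theorem gives the recurrence.

The correlation is $1$ if $\sum_{t\in I}c_t$ vanishes for every seed, and it is $0$ otherwise. Write $s_j=\sum_{t\in I}\alpha^{jt}$. The first case occurs exactly when $|I|$ is even and $s_1=s_3=\dots=s_{2r-1}=0$. Aliased sets satisfy these conditions.

Conversely, since $s_{2j}=s_j^2$, the conditions imply $s_1=s_2=\dots=s_{2r}=0$. After equal terms are cancelled in pairs, at most $2r$ distinct nonzero elements $\alpha^t$ remain. The Vandermonde determinant shows that none can remain. ∎

### B. Rare repairs

We will run the register for a geometrically distributed time, which requires no long counter. Occasionally a run outlasts the period and creates aliased correlations. For each of these we add a rare block with the opposite correlation. Cancelling one parity at a time by mixing is the idea of Alon, Goldreich, and Mansour [8]. What matters here is that infinitely many such repairs can share about as many states as the register itself. A scan through an aliased set never has more than $r$ unmatched residues to remember.

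To obtain a unifilar model, the generator must also announce its choices in the output without creating low-order correlations. The parity embedding of Ref. [1] does this.

Put $M=k\lceil5\log k\rceil$ and $B=2kM$. A *chunk* is a word of $B$ bits, divided into $M$ *cells* of $2k$ bits each. Its *label* is the vector of its $M$ cell parities. Since $k\ge3$, we have $B\le k^5$, and so
$$2+\sum_{i\le2r}\binom Bi\le B^k\le2^M .$$
We may therefore assign distinct labels to two instructions, RUN and STOP, and to all subsets of $\{1,\dots,B\}$ with at most $2r$ elements.

A *block* consists of a header and a body. The header is one unconstrained bit followed by a chunk. The body has positions $1,\dots,\ell$, where $\ell>d$ is a multiple of $B$. There are two kinds of blocks.

1. **Run blocks.** The set $R_\ell$ contains the blocks whose header label is RUN and whose body is $(c_1,\dots,c_{\ell-1},c_\ell+1)$ for some $c\in\mathcal C$. The flipped last bit announces the end.

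2. **Repair blocks.** For each aliased $I\subseteq\{1,\dots,\ell\}$, the set $Q_{\ell,I}$ contains the blocks that satisfy the following conditions, with the body divided into chunks.
   - The last chunk has label STOP.
   - Every other chunk, including that of the header, has the label that names the positions of $I$ within the next chunk.
   - The parity $\sum_{t\in I}x_t$ equals $0$ if $\ell\in I$ and $1$ if $\ell\notin I$.

Put $\beta=(k+2)m2^{-m}$. Give each of the sets $R_\ell$ and $Q_{\ell,I}$ the weight $2^{-\beta\ell}$. The total weight $Z$ is finite, because there are at most $\ell^{2r}$ aliased subsets of $\{1,\dots,\ell\}$. Draw a random block $W$ by choosing a set with probability proportional to its weight and then choosing a uniform member of it.

**Lemma 2.** *Conditionally on its length, $W$ is white to order $k$.*

**Proof.** Fix $\ell$ and a set $J$ of block positions with $1\le|J|\le k$. Given $\ell$, the sets $R_\ell$ and $Q_{\ell,I}$ are all equally likely. Recall that a parity is unbiased on the solution set of a consistent linear system unless it is a sum of the parities that the system fixes.

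On $R_\ell$, the header is independent of the body. If $J$ meets the header, its part there is too small to be a union of cells, so $X_J$ has mean zero. If $J$ lies in the body, Lemma 1 gives mean zero unless $J$ is aliased. In the aliased case the mean is $-1$ if $\ell\in J$ and $+1$ otherwise.

The set $Q_{\ell,I}$ is defined by fixing the parities of all cells and of $I$. These equations are independent, since the cells are disjoint and $0<|I|<2k$. Any sum of them that includes a cell involves at least $2k-|I|>k$ positions. Thus $X_J$ has mean zero on $Q_{\ell,I}$ unless $J=I$. In that case its value is $+1$ if $\ell\in J$ and $-1$ otherwise.

So an aliased $J$ receives exactly two nonzero contributions, and they cancel. Every other $J$ receives none. ∎

The generator emits independent copies of $W$, one after another. Conditionally on all their lengths, the blocks are independent and each is white to order $k$. Every correlation of order at most $k$ therefore vanishes, including those that involve several blocks.

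## V. Approximate Whiteness

An experiment resolves correlations only to some tolerance $\delta$. By Theorem 1, a tolerance below $\eta^{r/2}$ lowers our bound on memory by at most one bit. For larger tolerances the theorem requires about $\delta^{-2}$ states, the scale familiar from small-bias sample spaces [7]. This scale is also attainable without a clock.

**Theorem 4.** *For fixed $k$ and $0<\eta,\delta\le1/4$, there is a binary HMM, not necessarily unifilar, with $h\le\eta$, with $|\langle X_I\rangle|\le\delta$ whenever $1\le|I|\le k$, and with*
$$O_k\Bigl(\delta^{-2}\log^2\tfrac1{\eta\delta}\Bigr)$$
*states.*

**Proof.** See App. C.

**Corollary 3.** *Fix $k\ge2$ and $\gamma>0$. Let $n$ be the least number of states of a binary HMM with $h\le\eta$ whose correlations of orders $1$ through $k$ have magnitude at most $\eta^\gamma$. As $\eta\to0$,*
$$\log n=\bigl(\min(r,2\gamma)+o(1)\bigr)\log(1/\eta).$$

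**Proof.** Theorem 1 gives the lower bound. The better of Theorems 3 and 4 gives the upper bound. ∎

## VI. Conclusion

A finite machine cannot counterfeit white noise without producing entropy. With $n$ states, an unbiased binary signal with a flat spectrum carries at least $1/n$ bits per symbol. For whiteness to a fixed order $k$, the least entropy rate is $n^{-1/\lfloor k/2\rfloor+o(1)}$. The exponent is the same for unifilar models, general HMMs, and quantum generators of dimension $n$.

Several questions remain. For $k\ge4$ we do not know whether any logarithmic factor in Theorem 3 is necessary. For $k=2$ and $3$, the best asymptotic constant in Corollary 1 is open. Our constructions also use the fact that the symbols are fair bits, and we make no claim about the exponent for other marginal distributions.

## Appendix A: Proof of Theorem 2

We bound in two ways the total signal energy that can be inferred from the present state. Subtract the mean from $X$, and define $u_t=\langle X_t\mid S\rangle$ for all $t\in\mathbb Z$. These are mean-zero functions of $S$. They lie in a space $V$ of dimension at most $n-1$, with norm $\|u\|^2=\langle|u|^2\rangle$.

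**Upper bound.** The spectral hypothesis gives
$$\Bigl\langle\bigl|\textstyle\sum_t a_tX_t\bigr|^2\Bigr\rangle\le P_{\max}\sum_t|a_t|^2$$
for every finitely supported sequence $(a_t)$. Let $\varphi\in V$ be a unit vector, and put $b_t=\langle\overline\varphi u_t\rangle=\langle\overline\varphi X_t\rangle$. Take $a_t=\overline{b_t}$ on an arbitrary finite set of times and apply the Cauchy–Schwarz inequality. This gives $\sum_t|b_t|^2\le P_{\max}$. Summing over an orthonormal basis of $V$ yields
$$\sum_{t\in\mathbb Z}\|u_t\|^2\le(n-1)P_{\max}. \tag{A1}$$

**Lower bound.** Every finite distribution $(q_i)$ satisfies
$$H(q)\ge2\Bigl(1-\sum_iq_i^2\Bigr).$$
For two outcomes this is the standard inequality $H_2(q)\ge4q(1-q)$ for the binary entropy function [13]. The general case follows by induction. If $q'$ is the distribution conditioned on avoiding the first outcome, then
$$H(q)=H_2(q_1)+(1-q_1)H(q'),$$
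$$1-\sum_i q_i^2=2q_1(1-q_1)+(1-q_1)^2\Bigl(1-\sum_i q_i'^2\Bigr).$$

Consequently, if $Y$ takes values in the alphabet and $Y'$ is an independent copy,
$$\operatorname{Var}Y=\tfrac12\langle|Y-Y'|^2\rangle\le\tfrac12\Delta^2\Pr(Y\ne Y')\le\tfrac14\Delta^2H(Y).$$
Applying this conditionally on $S$ gives $\sigma^2-\|u_t\|^2\le\frac14\Delta^2H(X_t\mid S)$.

Put $\kappa=\Delta^2h/(4\sigma^2)$. By Eq. (2), for each $j\ge1$ both $\|u_j\|^2$ and $\|u_{1-j}\|^2$ are at least $\sigma^2(1-j\kappa)_+$. Equation (A1) therefore forces $\kappa>0$. The function $(1-\kappa x)_+$ is convex, so the trapezoid rule gives
$$\frac12+\sum_{j\ge1}(1-j\kappa)_+\ge\int_0^\infty(1-\kappa x)_+\,dx=\frac1{2\kappa}.$$
Hence $\sum_t\|u_t\|^2\ge\sigma^2(1/\kappa-1)$. Combining this with Eq. (A1) and $\sigma^2\le P_{\max}$ gives $\sigma^2/\kappa\le nP_{\max}$, which is the claim. ∎

## Appendix B: Proof of Theorem 3

We keep the notation of Sec. IV.

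### 1. Choice of register

Put $K=2(k+2)(B+r+5)$, so that $K=k^{O(1)}$. Let $m$ be the least positive integer with $Km^22^{-m}\le\eta$. Then $m\ge2$, and minimality gives $2^m\le2Km^2/\eta$. It follows that $m=O(\log(K/\eta))$, and hence
$$2^m\le k^{O(1)}\,\eta^{-1}\log^2(1/\eta). \tag{B1}$$
The choice of $m$ also ensures that
$$2\beta(B+d+m+3)\le Km^22^{-m}\le\eta . \tag{B2}$$
In particular, $\beta(B+d)\le1/8$, which implies $d<p$.

### 2. Recognizing blocks

We build a deterministic automaton that accepts exactly the blocks and halts at the last symbol of each. Transitions that are not described are absent.

**Header.** The automaton stores its position and the running cell parities. This takes at most $(B+1)2^M$ states. The label RUN sends it to run mode, and a label that names a subset sends it to repair mode.

**Run mode.** The automaton first stores the initial $d$ body symbols, which must begin a sequence in $\mathcal C$. From then on it stores the last $d$ symbols and the position modulo $B$. A symbol that obeys the recurrence of Lemma 1 continues the block. A symbol that violates it, at a position divisible by $B$, ends the block. This accepts exactly the run blocks and takes at most $(B+1)2^d$ states.

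**Repair mode.** Call a position *marked* if the preceding chunk's label names it. The automaton stores:

- the position within the current chunk;
- the preceding chunk's label and the current chunk's running cell parities;
- the parity of the symbols at marked positions so far;
- the number $u$ of marked positions so far;
- the set $O\subseteq\mathbb Z_p$ of residues that occur an odd number of times among the ages $t-t'$, where $t$ is the current position and $t'\le t$ is marked.

At each step, every element of $O$ increases by one modulo $p$. At a marked position, $O$ is then replaced by $O\triangle\{0\}$ and $u$ increases by one. Because ages are relative to the present, the position modulo $p$ is never stored.

We forbid transitions that lead to $u+|O|>2r$. No aliased set is lost, since each element of $O$ requires a later mark to cancel it. Since $|O|\le u$, every remaining state has $|O|\le r$.

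At the end of a chunk, a label that names a subset continues the block. The label STOP ends the block if $u>0$, $O$ is empty, and the marked parity has the required value. The first two conditions say exactly that the marked set is aliased. They also imply $\ell>p>d$. Thus this mode accepts exactly the repair blocks.

There are at most $(p+1)^r=2^{rm}$ possibilities for $O$ and $k$ possibilities for $u$. Repair mode therefore takes at most $2kB4^M2^{rm}$ states. Since $2^M=k^{O(k)}$, the whole automaton has at most $k^{O(k)}2^{rm}$ states. By Eq. (B1), this is the bound in the theorem.

### 3. From automaton to generator

A block's length and labels identify the set from which it was drawn, so the sets are disjoint. Their sizes are
$$|R_\ell|=2^{1+B-M}|\mathcal C|,\qquad |Q_{\ell,I}|=2^{(\ell/B+1)(B-M)} .$$
The probability of an individual block is $2^{-\beta\ell}/Z$ divided by the size of its set. It therefore has the form $ab^\ell$, where $a,b>0$ depend only on the kind of block.

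Give weight $a$ to each transition that completes a header of that kind, and weight $b$ to each body transition of that kind. Give weight one to the other header transitions. The product of the weights along an accepting path is then the probability of its block.

We convert the weights to probabilities by the standard operation of weight pushing [14]. Delete all states that lie on no accepting path. Let $g(s)$ be the total weight of paths from $s$ to the accepting state. Then $g$ equals one at the initial and accepting states. It is positive everywhere, and it is finite because each state is reached from the initial state by a path of positive weight.

A transition $s\to s'$ of weight $w$ receives probability $w\,g(s')/g(s)$. These probabilities sum to one at each nonaccepting state. Their product along an accepting path telescopes to the probability of the block.

Finally, identify the accepting state with the initial state. The result is an irreducible unifilar HMM that emits independent copies of $W$. Its possible return times include $\ell+B+1$ for all large multiples $\ell$ of $B$. These have greatest common divisor one, so the chain is aperiodic.

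Started in the initial state, the model has no correlations of order at most $k$, by Lemma 2 and the paragraph after it. The state distribution converges to the stationary one. Hence the stationary process is white to order $k$.

### 4. Entropy rate

Let $v(s)$ be the expected number of symbols emitted from state $s$ during one block. The stationary probability of $s$ is $v(s)/\langle|W|\rangle$. The chain rule and unifilarity give $H(W)=\sum_sv(s)H(X_1\mid S=s)$. Therefore
$$h=H(W)/\langle|W|\rangle . \tag{B3}$$

Put $\varepsilon=1-2^{-\beta B}$, so that $\beta B/2\le\varepsilon\le\beta B\le1/8$. The run sets have total weight at least $2^{-\beta(d+B)}/\varepsilon\ge1$.

Repair sets exist only for $\ell\ge2^m$. In that range $(\log\ell)/\ell\le m2^{-m}$, and so $2^{-\beta\ell}\le\ell^{-k-2}$. A block has length $\ell+B+1\le3\ell$. The sum of weight times block length over all repair sets is thus at most
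$$\sum_{\ell\ge2^m}3\ell\cdot\ell^{2r}\cdot\ell^{-k-2}=3\sum_{\ell\ge2^m}\ell^{-2}\le\frac3p\le1 .$$
It follows that
$$\Pr(\text{run})\ge\tfrac12,\qquad \Pr(\text{repair})\,\langle|W|\mid\text{repair}\rangle\le1 .$$

No block is a proper prefix of another, and the entropy of a prefix-free binary word is at most its mean length. Hence $\Pr(\text{repair})\,H(W\mid\text{repair})\le1$.

Given that $W$ is a run block, $\ell/B$ is a shifted geometric variable with parameter $\varepsilon$. Its mean is at least $1/\varepsilon$, and its entropy is at most $\log(e/\varepsilon)\le m$. The header and the register sequence contribute at most $B+1$ and $d$ further bits. Allowing one bit for the kind of block, we obtain
$$H(W)\le B+d+m+3,\qquad \langle|W|\rangle\ge\frac B{2\varepsilon}\ge\frac1{2\beta}.$$
Equations (B2) and (B3) now give $h\le\eta$. ∎

## Appendix C: Proof of Theorem 4

The generator follows cycles of many different prime lengths and jumps between them very rarely. Any given lag is a multiple of only a few of these lengths.

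**The model.** Put $\Lambda=\log(1/(\eta\delta))$ and $y=\lceil A\Lambda/\delta\rceil$, where $A\ge2$ will depend only on $k$. The states are the pairs $(q,s)$ with $q$ a prime in $(y,2y]$ and $s\in\mathbb Z_q$. Chebyshev's estimates for primes show that their number $n$ satisfies
$$c_1y^2/\log y\le n\le2y^2$$
for an absolute constant $c_1>0$. The upper bound is the required state count.

Each state emits a fixed sign $w(q,s)$. With probability $\varepsilon=\eta^2/(16n)$ the model then jumps to a uniform state. Otherwise it moves to $(q,s+1)$. The uniform distribution is stationary. The output's entropy rate is at most that of the hidden chain, so
$$h\le H_2(\varepsilon)+\varepsilon\log n\le\varepsilon\log(en/\varepsilon)\le2\sqrt{en\varepsilon}\le\eta .$$

**Choosing the signs.** Put $L=\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$. Both $\log y$ and $\log(L+1)$ are at most $c_2\Lambda\log A$ for an absolute constant $c_2$. For $J\subseteq\{0,\dots,L\}$ with $0\in J$ and $|J|\le k$, define
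$$\mu(J)=\frac1n\sum_{(q,s)}\prod_{t\in J}w(q,s+t).$$

Choose the signs independently and fairly. A term has mean zero unless $q$ divides a nonzero element of $J$, because otherwise $w(q,s)$ occurs in it exactly once. At most $k\log L/\log y$ of our primes do so, and each accounts for at most $2y$ states. The mean of $\mu(J)$ therefore has magnitude at most $2k\log L/(c_1y)$. For large $A$ this is at most $\delta/4$.

Changing one sign changes $\mu(J)$ by at most $2k/n$. By McDiarmid's bounded-differences inequality [15], a deviation from the mean of more than $\delta/4$ has probability at most $2\exp(-\delta^2n/(32k^2))$. There are at most $(L+1)^k\le2^{kc_2\Lambda\log A}$ sets $J$, while
$$\delta^2n\ge\frac{c_1A^2\Lambda}{c_2\log A}.$$
For $A$ large in terms of $k$, a union bound gives signs with $|\mu(J)|\le\delta/2$ for all $J$. Fix such signs.

**Correlations.** By stationarity, assume that $\min I=0$. Condition on the first jump after time zero. Except with probability $(1-\varepsilon)^L\le\delta/2$, it occurs within $L$ steps. In that case, let $J$ be the set of times in $I$ that precede the jump. The state at time zero is uniform and independent of everything after the jump. So the conditional mean of $X_I$ is $\mu(J)$ times a number of magnitude at most one. Hence $|\langle X_I\rangle|\le\delta$. ∎
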